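# A short proof of existence and decay for the accelerated differential inclusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo showed that a damped second-order differential inclusion for convex optimization has an energy-conserving solution along which a Lyapunov function decays exponentially. We derive both facts from one scalar inequality for the squared distance from the trajectory to a fixed point. The existence proof needs no bound on the regularized forces and no weak compactness, and the decay estimate holds for every energy-conserving solution. We also give short analyses of the two inexact proximal algorithms associated with the model.

## 1 Introduction

The subject of this paper is the differential inclusion
$$
\gamma x''+(\mu+\gamma)x'+\partial f(x)\ni\xi \tag{1.1}
$$
in a finite-dimensional Hilbert space $\mathcal H$. Here $f:\mathcal H\to\mathbb R\cup\{+\infty\}$ is proper, closed and $\mu$-strongly convex with $\mu\ge0$, and it has a minimizer $x^*$. The perturbation $\xi:[0,\infty)\to\mathcal H$ is continuous. The smooth positive function $\gamma$ solves $\gamma'=\mu-\gamma$ with $\gamma(0)=\gamma_0>0$.

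The unperturbed model is due to Luo and Chen [11]. The main result of Luo [10, Theorems 2.1–2.3] is that (1.1) has an energy-conserving solution, which is a strong solution when $f$ is finite, and which satisfies
$$
f(x(t))-f(x^*)+\frac{\gamma(t)}2\|x(t)+x'(t)-x^*\|^2\le e^{-t}\big(2\mathcal L_0+R(t)^2\big) \tag{1.2}
$$
for almost all $t>0$. Here $\mathcal L_0$ is the initial value of the left side, and
$$
R(t):=\int_0^t\frac{e^{s/2}}{\sqrt{\gamma(s)}}\,\|\xi(s)\|\,ds .
$$

The existence theory for such inclusions goes back to Schatzman [16] and Paoli [12]; see also Attouch, Cabot and Redont [4]. Apidopoulos, Aujol and Dossal [2] applied it to accelerated optimization. In the form used in [10], the argument regularizes $f$, bounds the energy, bounds the regularized forces in $L^1$, and identifies weak limits. These steps follow five lemmas of [12]. Finite $f$ requires a further estimate, a second compactness argument and Fenchel duality. The decay is proved for the regularized equation and then passed to the limit.

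We keep the regularization, the energy bound and one use of the Arzelà–Ascoli theorem. The rest comes from the following inequality for $\rho_z:=\frac12\|x-z\|^2$, where $z\in\operatorname{dom}f$ is fixed:
$$
\gamma\rho_z''+(\mu+\gamma)\rho_z'\le\gamma\|x'\|^2+\langle\xi,x-z\rangle+f(z)-f(x). \tag{1.3}
$$
The force does not appear in it, so it never has to be estimated along the approximation. The inequality is used in three ways.

- It makes $\rho_z$ concave up to a quadratic. Derivatives of convergent concave functions converge, and this gives the convergence and bounded variation of the velocities.
- In the limit it can be read pointwise in time. The energy equality, the inclusion and the regularity for finite $f$ then follow by choosing $z$.
- At $z=x^*$, with the strong convexity term included, adding it to the energy balance gives the Lyapunov inequality. This applies to every solution, whereas [10] treats the constructed one.

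The first use is borrowed from metric geometry. There, semiconcavity of distance functions is the reason that limits of quasigeodesics are quasigeodesics; see Petrunin [13, Section 5], and Lange [8] for billiards. Inequality (1.3) is also a second-order analogue of the evolution variational inequality for gradient flows [1]. The pointwise description of measure-valued subgradients goes back to Rockafellar [14], and the square-root integration in Section 2.3 is classical [6, Lemma A.5]. We prove what we need of these ideas.

On the algorithmic side, [10] discretizes (1.1) into an inexact proximal point algorithm (PPA) and an inexact proximal gradient method (PGM). Closely related error bounds were obtained by Schmidt, Le Roux and Bach [17], Salzo and Villa [15], and Lin, Mairal and Harchaoui [9]. Our estimates for an exact step are the standard ones. The errors are handled by the triangle inequality in $\mathbb R^2$, which replaces the perturbed subgradient inequalities and the discrete Gronwall lemma used in [10].

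Throughout, we translate so that
$$
x^*=0,\qquad f(x^*)=0,
$$
and hence $f\ge0$. Strong convexity is used in the form
$$
f(\theta y)\le\theta f(y)-\tfrac\mu2\theta(1-\theta)\|y\|^2,\qquad y\in\operatorname{dom}f,\quad 0\le\theta\le1. \tag{1.4}
$$
The chord and subgradient definitions of strong convexity are equivalent [5, Theorem 5.24]. The word "locally" means on every interval $[0,T]$.

Section 2 contains the complete proof of the main result. Sections 3 and 4, on which it does not depend, treat the two algorithms.

## 2 Existence and Minimizing Property

As in [10], assume that $\operatorname{dom}f$ has nonempty interior. The initial position and velocity satisfy
$$
x_0\in\operatorname{dom}f,\qquad x_1\in\overline{\bigcup_{\tau>0}\tau(\operatorname{dom}f-x_0)}. \tag{2.1}
$$
The cone is misprinted with the opposite sign in [10]. Any solution has $x_1=\lim_{t\downarrow0}(x(t)-x_0)/t$ with $x(t)\in\operatorname{dom}f$, so (2.1) covers every initial velocity for which a solution can exist.

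### 2.1 The Moreau–Yosida regularization

For $\lambda>0$ let $f_\lambda(y)=\min_w\{f(w)+\frac1{2\lambda}\|w-y\|^2\}$. We need only that $f_\lambda$ is convex with a Lipschitz gradient, and that $0\le f_\lambda\uparrow f$ pointwise as $\lambda\downarrow0$ [3, Propositions 17.2.1 and 17.2.2]. By monotonicity,
$$
y_\lambda\to y\quad\Longrightarrow\quad\liminf_{\lambda\downarrow0}f_\lambda(y_\lambda)\ge\sup_{\nu>0}f_\nu(y)=f(y). \tag{2.2}
$$

### 2.2 Energy-conserving solution

Write $\mathcal A u:=\gamma u''+(\mu+\gamma)u'$ for scalar or vector functions $u$, with derivatives taken in distributions on $(0,\infty)$. For a locally Lipschitz curve $x$, put
$$
E(t):=f(x_0)+\frac{\gamma_0}2\|x_1\|^2+\int_0^t\Big(\langle\xi,x'\rangle-\frac{\mu+3\gamma}2\|x'\|^2\Big)ds. \tag{2.3}
$$

**Definition 2.1** ([10]). A curve $x:[0,\infty)\to\operatorname{dom}f$ is an *energy-conserving solution* of (1.1) if:

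1. $x$ is locally Lipschitz and $x(0)=x_0$;
2. $x'$ has locally bounded variation and $x'(0+)=x_1$;
3. $f(x)+\frac\gamma2\|x'\|^2=E$ almost everywhere;
4. the measure $\omega:=\xi\,dt-\mathcal Ax$ satisfies, for all $T>0$ and $y\in C([0,T];\mathcal H)$,
$$
\int_{(0,T]}\langle y-x,d\omega\rangle\le\int_0^T\big(f(y)-f(x)\big)\,dt. \tag{2.4}
$$

If $x$ is locally Lipschitz and $x'$ has locally bounded variation, the product rule gives, for $\rho_z=\frac12\|x-z\|^2$,
$$
\rho_z'=\langle x',x-z\rangle,\qquad \mathcal A\rho_z=\gamma\|x'\|^2+\langle\mathcal Ax,x-z\rangle. \tag{2.5}
$$

We use a familiar fact about concave functions.

**Lemma 2.1.** *Let $r_j\in C^2([0,T])$ converge pointwise to $r$. Suppose that $|r_j'|\le C$, $r_j''\le C$ and $r_j'(0)=c$ for all $j$. Then $r'$ has bounded variation, $r_j'\to r'$ almost everywhere, and $r'(0+)\le c$.*

*Proof.* After subtracting $Ct^2/2$, we may assume that each $r_j$ is concave. Then $r$ is concave and Lipschitz, so $r'$ is monotone and bounded. For $0<t<T$ and small $h>0$,
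$$
\frac{r_j(t+h)-r_j(t)}h\le r_j'(t)\le\frac{r_j(t)-r_j(t-h)}h .
$$
Letting $j\to\infty$ and then $h\downarrow0$ gives $r_j'(t)\to r'(t)$ wherever $r$ is differentiable. The left inequality at $t=0$ gives the last claim. ∎

**Theorem 2.1.** *For all data (2.1), the inclusion (1.1) has an energy-conserving solution $x$. If $\operatorname{dom}f=\mathcal H$, then $x\in W^{2,\infty}_{\rm loc}\cap C^1([0,\infty);\mathcal H)$ and (1.1) holds almost everywhere.*

*Proof.* **Step 1: the curve.** Since $\nabla f_\lambda$ is Lipschitz, the problem
$$
\mathcal Ax_\lambda+\nabla f_\lambda(x_\lambda)=\xi,\qquad x_\lambda(0)=x_0,\quad x_\lambda'(0)=x_1,
$$
has a global $C^2$ solution. Its energy $E_\lambda:=f_\lambda(x_\lambda)+\frac\gamma2\|x_\lambda'\|^2$ satisfies
$$
E_\lambda'=\langle\xi,x_\lambda'\rangle-\frac{\mu+3\gamma}2\|x_\lambda'\|^2\le\frac{\|\xi\|^2}{6\gamma},\qquad E_\lambda(0)\uparrow f(x_0)+\frac{\gamma_0}2\|x_1\|^2. \tag{2.6}
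$$
So $x_\lambda'$, $x_\lambda$ and $f_\lambda(x_\lambda)$ are locally bounded, uniformly in $\lambda$. By Arzelà–Ascoli, $x_\lambda\to x$ locally uniformly along a sequence $\lambda\downarrow0$. The limit satisfies condition 1, and it takes values in $\operatorname{dom}f$ by (2.2).

**Step 2: the velocity.** Fix $z\in\operatorname{dom}f$ and let $\rho_{z,\lambda}=\frac12\|x_\lambda-z\|^2$. Convexity and $f_\lambda\le f$ give $\langle\nabla f_\lambda(x_\lambda),z-x_\lambda\rangle\le f(z)-f_\lambda(x_\lambda)$. Hence, by (2.5),
$$
\mathcal A\rho_{z,\lambda}\le\gamma\|x_\lambda'\|^2+\langle\xi,x_\lambda-z\rangle+f(z)-f_\lambda(x_\lambda). \tag{2.7}
$$
By Step 1, the right side and $\rho_{z,\lambda}'$ are locally bounded, uniformly in $\lambda$. Thus $\rho_{z,\lambda}''$ is locally uniformly bounded above, and Lemma 2.1 applies to $\rho_{z,\lambda}\to\rho_z$ on every $[0,T]$. Now
$$
\langle x_\lambda',z\rangle=\rho_{0,\lambda}'-\rho_{z,\lambda}',\qquad\langle x',z\rangle=\rho_0'-\rho_z',
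$$
and $\operatorname{dom}f$ contains $0$ and a basis of $\mathcal H$. Therefore $x'$ has locally bounded variation and $x_\lambda'\to x'$ almost everywhere.

Dominated convergence in (2.6) gives $E_\lambda\to E$. Together with (2.2), this yields
$$
f_\lambda(x_\lambda)\to\varphi:=E-\tfrac\gamma2\|x'\|^2\ge f(x)\quad\text{almost everywhere}. \tag{2.8}
$$

**Step 3: the inclusion.** The left side of (2.7) converges in distributions, and the right side converges locally in $L^1$. By (2.5), the limit is the inequality of measures
$$
\langle z-x,d\omega\rangle\le(f(z)-\varphi)\,dt,\qquad\text{where }\ \omega:=\xi\,dt-\mathcal Ax.
$$
Take the Lebesgue decomposition $d\omega=\zeta\,dt+n\,d\sigma$, with $\sigma\ge0$ singular. The inequality splits into
$$
\langle\zeta,z-x\rangle\le f(z)-\varphi\quad dt\text{-a.e.},\qquad\langle n,z-x\rangle\le0\quad\sigma\text{-a.e.} \tag{2.9}
$$
Apply this to countably many $z$ for which the points $(z,f(z))$ are dense in the graph of $f|_{\operatorname{dom}f}$. It follows that, outside fixed null sets, the first inequality holds for all $z\in\operatorname{dom}f$ and the second for all $z\in\overline{\operatorname{dom}f}$. We may therefore let $z$ depend on $t$.

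- The choice $z=x(t)$ gives $\varphi\le f(x)$. With (2.8) we get $\varphi=f(x)$ almost everywhere, which is condition 3.
- In (2.4) we may assume $\int_0^Tf(y)\,dt<\infty$. Then $y(t)\in\operatorname{dom}f$ for almost all $t$, and $y(t)\in\overline{\operatorname{dom}f}$ for all $t$ by continuity. Taking $z=y(t)$ and integrating both parts of (2.9) gives condition 4.
- If $\operatorname{dom}f=\mathcal H$, let $z$ range over the unit ball about $x(t)$. Then $n=0$, and $\|\zeta(t)\|\le\max_{\|w\|\le1}f(x(t)+w)$, which is locally bounded because $f$ is continuous. So $\mathcal Ax=\xi-\zeta$ shows that $x''$ is locally bounded, and (2.9) says that $\zeta\in\partial f(x)$ almost everywhere. This is the second assertion of the theorem.

**Step 4: the initial velocity.** Let $u=x'(0+)$. The last claim of Lemma 2.1 gives $\langle u-x_1,z-x_0\rangle\ge0$ for all $z\in\operatorname{dom}f$. By (2.1), $\langle u-x_1,x_1\rangle\ge0$. Letting $t\downarrow0$ in condition 3 gives $\|u\|\le\|x_1\|$, since $f$ is lower semicontinuous. Hence
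$$
\|u-x_1\|^2=\|u\|^2-\|x_1\|^2-2\langle u-x_1,x_1\rangle\le0,
$$
which completes condition 2. ∎

### 2.3 Minimizing property

Let $\mathcal L_0=f(x_0)+\frac{\gamma_0}2\|x_0+x_1\|^2$.

**Theorem 2.2.** *Every energy-conserving solution satisfies, for almost all $t>0$,*
$$
f(x(t))+\frac{\gamma(t)}2\|x(t)+x'(t)\|^2\le\frac{e^{-t}}2\Big(\sqrt{2\mathcal L_0}+R(t)\Big)^2. \tag{2.10}
$$
*In particular, (1.2) holds. The bound on $f(x(t))$ alone holds for all $t\ge0$.*

*Proof.* Write $\rho=\frac12\|x\|^2$. Take $\psi\in C_c(0,T)$ with $0\le\psi\le1$, and $0<s<1$. Insert $y=(1-s\psi)x$ in (2.4), use (1.4), divide by $s$ and let $s\downarrow0$. This gives
$$
\int\psi\,\langle x,d\omega\rangle\ge\int\psi\,\big(f(x)+\mu\rho\big)\,dt.
$$
By (2.5), this means that
$$
\mathcal A\rho+\mu\rho\le\gamma\|x'\|^2+\langle\xi,x\rangle-f(x). \tag{2.11}
$$
On the other hand, (2.3) and condition 3 give
$$
E'+E=f(x)+\langle\xi,x'\rangle-\big(\gamma+\tfrac\mu2\big)\|x'\|^2. \tag{2.12}
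$$

The left side of (2.10) agrees almost everywhere with $\mathcal L:=E+\gamma(\rho+\rho')$. This function has locally bounded variation, and $\mathcal L(0+)=\mathcal L_0$. Since $\gamma'+\gamma=\mu$, adding (2.11) and (2.12) gives, as measures,
$$
\mathcal L'+\mathcal L=E'+E+\mathcal A\rho+\mu\rho\le\langle\xi,x+x'\rangle\le\|\xi\|\sqrt{2\mathcal L/\gamma}.
$$
Multiply by $e^t$ and integrate. For any $\delta>0$ and almost all $t$,
$$
e^t\mathcal L(t)\le U(t):=\mathcal L_0+\delta+\int_0^tR'(s)\sqrt{2e^s\mathcal L(s)}\,ds.
$$
Thus $(\sqrt{2U})'\le R'$, so $\sqrt{2U}\le\sqrt{2(\mathcal L_0+\delta)}+R$. Letting $\delta\downarrow0$ proves (2.10). The last assertion follows from the lower semicontinuity of $f\circ x$. ∎

**Remark 2.1.** If $\mu=0$, then $\gamma=\gamma_0e^{-t}$. If $\mu>0$, then $\gamma\ge\gamma_{\min}:=\min\{\mu,\gamma_0\}$. In these two cases, respectively,
$$
R(t)^2=\frac1{\gamma_0}\Big(\int_0^te^s\|\xi\|\,ds\Big)^2,\qquad R(t)^2\le\frac1{\gamma_{\min}}\Big(\int_0^te^{s/2}\|\xi\|\,ds\Big)^2.
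$$
So (1.2) gives Theorems 2.2 and 2.3 of [10] with the same constants.

**Remark 2.2.** The algebraic rates in [10] concern the case $R'(s)\le Ce^{s/2}(1+s)^{-p}$ with $p>0$. Since $1+t\le(1+s)(1+t-s)$ for $0\le s\le t$,
$$
e^{-t/2}R(t)\le C(1+t)^{-p}\int_0^\infty e^{-r/2}(1+r)^p\,dr.
$$
The right side of (1.2) is then $O((1+t)^{-2p})$.

## 3 An Inexact Accelerated PPA

From now on $x_k$ denotes an iterate. Given $x_0\in\operatorname{dom}f$, $v_0\in\mathcal H$, $\gamma_0>0$ and steps $\alpha_k>0$, both algorithms use
$$
\gamma_{k+1}=\frac{\gamma_k+\mu\alpha_k}{1+\alpha_k},\qquad\mathcal L_k:=f(x_k)+\frac{\gamma_k}2\|v_k\|^2.
$$

### 3.1 Inexact proximal mapping

We write $x\approx_\varepsilon\operatorname{prox}_{\lambda f}(w)$ if $x$ minimizes $f+\frac1{2\lambda}\|\cdot-w\|^2$ up to an additive error $\varepsilon^2/(2\lambda)$. This is the type-1 approximation of [10, 15].

**Lemma 3.1.** *Let $\phi\ge0$ be proper, closed and $m$-strongly convex, with $m>0$ and minimizer $u$. Let $V:\mathcal H\to\mathcal H$ be $\sqrt m$-Lipschitz, and put $\Psi=\phi+\frac12\|V\|^2$. If $\delta\ge0$ and $\phi(x)\le\phi(u)+\delta^2/2$, then*
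$$
\sqrt{\Psi(x)}\le\sqrt{\Psi(u)}+\delta.
$$

*Proof.* Strong convexity gives
$$
\phi(u)+\tfrac m2\|z-u\|^2\le\phi(z)\qquad\text{for all }z. \tag{3.1}
$$
Hence $\sqrt m\,\|x-u\|\le\delta$. In passing from $u$ to $x$, each coordinate of the nonnegative vector $(\sqrt\phi,\|V\|/\sqrt2)$ therefore grows by at most $\delta/\sqrt2$. The length of this vector is $\sqrt\Psi$. ∎

### 3.2 Main results and proofs

With $\eta_k=\gamma_k(1+\alpha_k)+\mu\alpha_k$ and $\lambda_k=\alpha_k^2/\eta_k$, the PPA of [10] is
$$
w_k=\frac{\gamma_k\alpha_kv_k+(\gamma_k+\mu\alpha_k)x_k}{\eta_k},\qquad x_{k+1}\approx_{\varepsilon_k}\operatorname{prox}_{\lambda_kf}(w_k),\qquad v_{k+1}=x_{k+1}+\frac{x_{k+1}-x_k}{\alpha_k}.
$$
Put $T_k(p)=(k+1)^{-2}+(k+1)^{2-2p}$ for $p\ne2$, and $T_k(2)=(1+\ln^2(k+1))/(k+1)^2$.

**Theorem 3.1** ([10, Theorems 3.1 and 3.2]). *Let $\varepsilon_k\le(k+1)^{-p}$ with $p>0$.*

*(a) If $\mu=0$, $\gamma_0=4$, $\alpha_k^2=\gamma_k(1+\alpha_k)$ and $p>1$, then $\lambda_k=1$ and*
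$$
\mathcal L_k\le\frac{2\mathcal L_0}{(k+1)^2}+C_pT_k(p).
$$

*(b) If $\gamma_0=\mu>0$ and $\alpha_k=\alpha$, then $\lambda_k=\alpha^2/(\mu+2\mu\alpha)$ and*
$$
\mathcal L_k\le\frac{2\mathcal L_0}{(1+\alpha)^k}+\frac{C_{\alpha,p,\mu}}{(k+1)^{2p}}.
$$

Both parts follow from a one-step estimate.

**Lemma 3.2.** *With $\delta_k=\varepsilon_k/\sqrt{\lambda_k}$,*
$$
\sqrt{\mathcal L_{k+1}}\le\sqrt{\mathcal L_k/(1+\alpha_k)}+\delta_k. \tag{3.2}
$$

*Proof.* Drop the index $k$ from $\alpha,\gamma,\eta,\lambda,w$. Apply Lemma 3.1 with
$$
\phi=f+\frac{\|\cdot-w\|^2}{2\lambda},\qquad m=\mu+\frac1\lambda=\frac{(1+\alpha)^2}{\alpha^2}\gamma_{k+1},\qquad V(x)=\sqrt m\,(x-z),\qquad z=\frac{x_k}{1+\alpha}.
$$
Since $V(x_{k+1})=\sqrt{\gamma_{k+1}}\,v_{k+1}$, we have $\mathcal L_{k+1}\le\Psi(x_{k+1})$. Also $\Psi(u)\le\phi(z)$ by (3.1).

It remains to bound $\phi(z)$. Put $c=\mu\alpha/(1+\alpha)$, so that $\eta=(1+\alpha)(\gamma+c)$ and $\eta(w-z)=\alpha(\gamma v_k+cx_k)$. By (1.4) and the convexity of $\|\cdot\|^2$,
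$$
\phi(z)=f(z)+\frac{\|\gamma v_k+cx_k\|^2}{2\eta}\le\frac{f(x_k)-\frac c2\|x_k\|^2}{1+\alpha}+\frac{\gamma\|v_k\|^2+c\|x_k\|^2}{2(1+\alpha)}=\frac{\mathcal L_k}{1+\alpha}.\qquad∎
$$

*Proof of Theorem 3.1.* Let $t_k=\prod_{i<k}\sqrt{1+\alpha_i}$. Multiplying (3.2) by $t_{k+1}$, summing and squaring gives
$$
\mathcal L_k\le\frac{2\mathcal L_0}{t_k^2}+2\Big(\sum_{i=1}^k\frac{t_i}{t_k}\,\delta_{i-1}\Big)^2. \tag{3.3}
$$

(a) Suppose, more generally, that $\mu=0$ and $Q\alpha_k^2=\gamma_k(1+\alpha_k)$ for some $Q>0$, and set $b=\sqrt{\gamma_0/Q}$. Then $\gamma_k=\gamma_0/t_k^2$, so $t_{k+1}^2-t_k^2=\alpha_kt_k^2=b\,t_{k+1}$. Dividing by $t_{k+1}+t_k$ gives $b/2\le t_{k+1}-t_k\le b$. Hence
$$
1+bk/2\le t_k\le1+bk. \tag{3.4}
$$
In our case $b=2$ and $\lambda_k=1$. The sum in (3.3) is at most $\frac3{k+1}\sum_{i=1}^ki^{1-p}$, whose square is at most $C_pT_k(p)$.

(b) Here $\gamma_k=\mu$, which gives the value of $\lambda_k$, and $t_k=(1+\alpha)^{k/2}$. It suffices to show that, for $0<c\le1$, $k\ge1$ and $s=\max\{2,p\}$,
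$$
\sum_{i=1}^ke^{-c(k-i)}i^{-p}\le C_p\,c^{-s}(k+1)^{-p}. \tag{3.5}
$$
The terms with $i>k/2$ sum to at most $C_pk^{-p}/c$. The others sum to at most $e^{-ck/2}k^{s-p}\sum_{i\ge1}i^{-s}$, and $e^{-ck/2}\le C_p(ck)^{-s}$. ∎

## 4 An Inexact Accelerated PGM

Now let $f=h+g$, where $h$ is $\mu$-strongly convex with an $L$-Lipschitz gradient and $g$ is proper, closed and convex.

### 4.1 The algorithm

Fix $Q\in[L,2L]$ and define $\alpha_k>0$ by $Q\alpha_k^2=\gamma_k(1+\alpha_k)$. This covers both the pseudocode of [10], where $Q=L$, and its analysis, where $Q=2L$. The iteration is
$$
y_k=\frac{x_k+\alpha_kv_k}{1+\alpha_k},\qquad x_{k+1}\approx_{\varepsilon_k}\operatorname{prox}_{g/L}\Big(y_k-\frac1L\widehat\nabla h(y_k)\Big),
$$
$$
v_{k+1}=\frac{\gamma_kv_k+\mu\alpha_ky_k-L\alpha_k(y_k-x_{k+1})}{\gamma_k+\mu\alpha_k},
$$
where $\|\widehat\nabla h(y_k)-\nabla h(y_k)\|\le L\tau_k$.

### 4.2 Rate of convergence

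**Theorem 4.1.** *Let $\varepsilon_k\le(k+1)^{-p}$ and $\tau_k\le(k+1)^{-q}$ with $p,q>0$.*

*(a) If $\mu=0$, $\gamma_0=L$ and $p,q>1$, then*
$$
\mathcal L_k\le\frac{16\mathcal L_0}{(k+2\sqrt2)^2}+L\big(C_pT_k(p)+C_qT_k(q)\big).
$$

*(b) If $\gamma_0=\mu>0$ and $\kappa=L/\mu$, then*
$$
\mathcal L_k\le\frac{2\mathcal L_0}{(1+1/\sqrt{2\kappa})^k}+L\left(\frac{C_p\,\kappa^{\max\{2,p\}}}{(k+1)^{2p}}+\frac{C_q\,\kappa^{\max\{2,q\}}}{(k+1)^{2q}}\right).
$$

**Remark 4.1.** These are the rates of [10, Theorems 4.1 and 4.2], with two differences in the constants. In (a), the statement in [10] has leading term $2\mathcal L_0/(k+1)^2$, while its proof yields the term above. We claim only the latter.

In (b), [10] has $\kappa^2$ for all $p,q$. This cannot hold for $p,q>2$ with constants depending only on $p,q$. Take $\mathcal H=\mathbb R$, $L=1$, $h(x)=\mu x^2/2$, $g=0$ and $x_0=v_0=0$, with the single error $\widehat\nabla h(y_0)=-1$. Then $\alpha_k=\alpha\asymp\sqrt\mu$ and $v_k=(\alpha/\mu)(1+\alpha)^{-k}$ for $k\ge1$, so $\mathcal L_k\ge\frac14e^{-2\alpha k}$. At $k=\lceil1/\alpha\rceil$ this stays away from zero as $\mu\to0$, whereas the bound with $\kappa^2$ tends to zero.

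**Lemma 4.1.** *The iterates satisfy (3.2) with $\delta_k=\sqrt L\,(\varepsilon_k+\tau_k)$.*

*Proof.* Drop the index $k$ from $\alpha,\gamma,y,\varepsilon,\tau$. We apply Lemma 3.1 with $m=L$ and
$$
\phi(x)=h(y)+\langle\nabla h(y),x-y\rangle+\tfrac L2\|x-y\|^2+g(x),\qquad V(x)=\frac{\gamma v_k+\mu\alpha y-L\alpha(y-x)}{\sqrt{(1+\alpha)(\gamma+\mu\alpha)}}.
$$
The map $V$ is $\sqrt L$-Lipschitz because $L\alpha^2\le\gamma(1+\alpha)$. We have $f\le\phi\le f+\frac{L-\mu}2\|\cdot-y\|^2$ and $V(x_{k+1})=\sqrt{\gamma_{k+1}}\,v_{k+1}$. In particular, $\mathcal L_{k+1}\le\Psi(x_{k+1})$.

First we bound the error. Define $\hat\phi$ like $\phi$, with $\widehat\nabla h(y)$ in place of $\nabla h(y)$. Let $u$ and $\hat u$ minimize $\phi$ and $\hat\phi$, and put $r=\|u-\hat u\|$. By definition $\hat\phi(x_{k+1})\le\hat\phi(\hat u)+L\varepsilon^2/2$. Applying (3.1) to $\hat\phi$ gives $\|x_{k+1}-\hat u\|\le\varepsilon$ and $\hat\phi(\hat u)\le\hat\phi(u)-Lr^2/2$. Since $\phi-\hat\phi$ is $L\tau$-Lipschitz,
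$$
\phi(x_{k+1})-\phi(u)\le\tfrac L2(\varepsilon^2-r^2)+L\tau(\varepsilon+r)\le\tfrac L2(\varepsilon+\tau)^2=\delta_k^2/2.
$$

Next we bound $\Psi(u)$. With $G=L(y-u)$, inequality (3.1) and the upper bound on $\phi$ give, for all $z$,
$$
\phi(u)\le f(z)+\langle G,y-z\rangle-\tfrac\mu2\|y-z\|^2-\tfrac1{2L}\|G\|^2.
$$
Add the case $z=x_k$ to $\alpha$ times the case $z=0$, and use $(1+\alpha)y-x_k=\alpha v_k$. This yields
$$
(1+\alpha)\phi(u)\le f(x_k)+\alpha\langle G,v_k\rangle-\tfrac{\mu\alpha}2\|y\|^2-\tfrac{1+\alpha}{2L}\|G\|^2.
$$
The convexity of $\|\cdot\|^2$ gives
$$
\tfrac{1+\alpha}2\|V(u)\|^2\le\tfrac\gamma2\big\|v_k-\tfrac\alpha\gamma G\big\|^2+\tfrac{\mu\alpha}2\|y\|^2.
$$
Adding the last two inequalities and using $L\alpha^2\le\gamma(1+\alpha)$, we obtain $(1+\alpha)\Psi(u)\le\mathcal L_k$. ∎

*Proof of Theorem 4.1.* By Lemma 4.1, estimate (3.3) holds. For (a), apply (3.4) with $b\in[1/\sqrt2,1]$, and bound the sum as in Theorem 3.1(a). For (b), we have $\gamma_k=\mu$ and $\alpha_k\ge a:=1/\sqrt{2\kappa}$. Thus $t_i/t_k\le(1+a)^{-(k-i)/2}\le e^{-a(k-i)/4}$ for $0\le i\le k$, and (3.5) with $c=a/4$ gives the result. ∎
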